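\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{{\boldsymbol\theta}}

\begin{document}
\title{Mixing times of generalized Rosenthal walks on $SO(N)$ beyond total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform Rosenthal walk on $SO(N)$ rotates a uniformly random plane by a uniformly random angle at each step. We show that for large $N$ its $L^\infty$ mixing time is exactly $\dim SO(N)+1$: in one step the distance falls from $\infty$ to $(1+o(1))N^2e^{-N}$. For fixed rational $p>1$ and large $N$, its $L^p$ mixing time is exactly $\lfloor(1-1/p)\dim SO(N)\rfloor+1$. For every fixed angle law other than the point mass at $0$, we prove a cutoff in separation at twice the total variation mixing time. The profile is Gumbel if the angle is deterministic or has a continuous density. Under a logarithmic moment condition we also find the profile in relative entropy. The proofs compare the walk with a family of walks whose eigenvalues factor and whose eigenangles evolve monotonically.
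\end{abstract}

Fix a probability measure $\xi\ne\delta_0$ on $[0,\pi]$, not depending on $N$. Let $X_t=S_1\cdots S_t\in SO(N)$, where $S_i$ rotates a uniformly random oriented two-plane by an angle $\theta_i$ of law $\xi$, and all planes and angles are independent. A point mass $\xi$ gives Rosenthal's walk \cite{Ros}. The uniform law gives the uniform Rosenthal walk, also called the uniform plane Kac walk. Write $\mu_t$ for the law of $X_t$, $U$ for Haar measure and $f_t=d\mu_t/dU$. Put
\[
D=\dim SO(N)=\frac{N(N-1)}2,\qquad m=\int\sin^2(\theta/2)\,\xi(d\theta),\qquad T=\frac N{4m}.
\]
For the uniform walk $T=N/2$. We study three distances, each of which controls total variation:
\[
d_p(t)=\|f_t-1\|_{L^p(U)},\quad \sep(t)=\min\{u:\mu_t\ge(1-u)U\},\quad H(t)=\int f_t\log f_t\,dU .
\]
The first and the last are infinite if there is no density.

Jiang \cite{Jiang} bounded the total variation mixing time by $O(N^3)$, for the uniform walk and for a fixed angle $\theta\neq\pi$. Hough and Jiang \cite{HJ} then proved, for odd $N$ and every $\xi$, a total variation cutoff at $T\log N$ with window $N$. They also located the $L^2$ and $L^\infty$ cutoffs when the support of $\xi$ avoids $0$ and $\pi$. More recently, Avni, Glazer, Keevash and Lifshitz \cite{AGKL} obtained $L^1$ and $L^2$ cutoff for walks generated by a single conjugacy class of large trace. These $L^2$ and $L^\infty$ results exclude the uniform walk, for which runs of small angles force an $L^2$ lower bound of order $N^2$ (see \cite{Porod,Jiang}). For separation, \cite{HJ} and the general inequality of \cite{AD} determine the mixing time only up to a factor of two. We prove the following, for both parities of $N$.

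\begin{theorem}\label{main}
As $N\to\infty$ the following hold.
\begin{enumerate}[(1)]
\item Suppose that $\xi([0,\delta])\asymp\delta^\alpha$ for $0<\delta\le\pi$, where $\alpha>0$. Fix $1<p\le\infty$ and let $t_p=(1-1/p)D/\alpha$. Then $d_p(t)=\infty$ for $t<t_p$, and also for $t=t_p$ if $p<\infty$ or $\xi$ is uniform. Uniformly over integers $t\ge t_p+e^{-N^2}$,
\[
d_p(t)=(1+o(1))\,N(1-1/T)^t\,\|\Tr\|_{L^p(U)},
\]
which is exponentially small in $N$.
\item For every $\xi\neq\delta_0$ there is $\kappa\in(0,1]$ such that, for fixed $s\in\mathbb R$ and $t=\lfloor T(2\log N+s)\rfloor$,
\[
1-\exp(-\kappa e^{-s})-o(1)\le\sep(t)\le1-\exp(-e^{-s})+o(1).
\]
If $\xi$ is a point mass or has a continuous density on $[0,\pi]$, this holds with $\kappa=1$.
\item If $\int|\log\theta|\,\xi(d\theta)<\infty$, $s$ is fixed and $t=\lfloor T(\log N+s)\rfloor$, then $H(t)\to e^{-2s}/2$.
\end{enumerate}
\end{theorem}

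Thus the uniform walk mixes at time $\frac12N\log N$ in entropy and at time $N\log N$ in separation. For rational or infinite $p$, any fixed threshold and large $N$, its $L^p$ mixing time equals $\lfloor(1-1/p)D\rfloor+1$. In particular $d_\infty(D)=\infty$ and $d_\infty(D+1)\sim N^2e^{-N}$. By Pinsker's inequality, part (3) contains the sharp total variation upper bound for both walks of \cite{Jiang}. We do not know whether $\kappa=1$ for every $\xi$.

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. They are absolute until the end of Section~\ref{s:given}. Afterwards they may depend on $\xi$, $p$ and $s$.

We recall some representation theory from \cite{GW}. Write $N=2n+\epsilon$ with $\epsilon\in\{0,1\}$. The irreducible representations are labeled by partitions $\lambda$ with at most $n$ rows. If $N$ is even and $\lambda_n>0$, the label belongs to two representations, with the same dimension and the same character on plane rotations. Sums over $\lambda$ include both. Let $\chi_\lambda$ be the character, and set $\rho_j=N/2-j$ and $\ell_j=\lambda_j+\rho_j$. The dimension is
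\begin{equation}\label{dim}
d_\lambda=V(\ell)/V(\rho),\qquad V(\ell)=\prod_j\ell_j^{\,\epsilon}\prod_{i<j}(\ell_i^2-\ell_j^2).
\end{equation}
Let $\omega=\sin$ for odd $N$ and $\omega=\cos$ for even $N$. At a matrix with eigenangles $x_1,\dots,x_n$, the character (summed over the pair, if there are two) is a constant multiple of
\begin{equation}\label{weyl}
\Phi_\lambda(x)=\frac{\det[\omega(\ell_jx_k)]}{\Delta(x)},\qquad
\Delta(x)=\prod_k\sin^\epsilon(x_k/2)\prod_{j<k}(\cos x_j-\cos x_k).
\end{equation}
Let $r_\lambda(\theta)$ be the value of $\chi_\lambda/d_\lambda$ at a plane rotation by $\theta$. The first lemma is the Laplace transform version of the character formulas of Rosenthal \cite{Ros} and Hough and Jiang \cite{HJ}.

\begin{lemma}\label{laplace}
Let $c_N=(N-2)!\,2^{2-N}$. For $\re w>0$,
\[
\int_0^\infty e^{-w\theta}r_\lambda(\theta)\sin^{N-2}(\theta/2)\,d\theta=\frac{c_Nw^{1-\epsilon}}{\prod_j(w^2+\ell_j^2)}.
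\]
\end{lemma}
\begin{proof}
In \eqref{weyl}, expand along $x_1=\theta$ and let the other angles tend to $0$. This shows that $r_\lambda(\theta)\sin^{N-2}(\theta/2)$ is a linear combination of the $\omega(\ell_j\theta)$. Its transform is therefore $w^{1-\epsilon}P(w^2)/\prod_j(w^2+\ell_j^2)$ for a polynomial $P$. Since $r_\lambda(0)=1$, the transform is asymptotic to $c_Nw^{1-N}$ as $w\to+\infty$. Hence $P=c_N$.
\end{proof}

For $z\ge0$, let $\xi_z$ be the probability measure on $[0,2\pi]$ with density proportional to $e^{-z\theta}\sin^{N-2}(\theta/2)$. The angles $\theta$ and $2\pi-\theta$ give the same step law, so we may fold $\xi_z$ onto $[0,\pi]$ when convenient. Restricting the integral in Lemma~\ref{laplace} to $[0,2\pi]$ multiplies it by $1-(-1)^Ne^{-2\pi w}$. The eigenvalues of the $\xi_z$ walk are therefore products:
\begin{equation}\label{prod}
\int r_\lambda\,d\xi_z=\phi_\lambda(z),\qquad
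\phi_\lambda(w):=\prod_{j=1}^n\frac{w^2+\rho_j^2}{w^2+\ell_j^2}=\prod_k\frac{w^2+(N/2-b_k)^2}{w^2+(N/2+a_k)^2}.
\end{equation}
The last form comes from cancelling common factors. Here $k$ runs over the diagonal boxes of $\lambda$, and $a_k=\lambda_k-k\ge0$ and $b_k=\lambda_k'-k+1\in[1,n]$ are Frobenius coordinates, with $\sum_k(a_k+b_k)=|\lambda|$. Note that $\phi_\lambda$ is nondecreasing on $[0,\infty)$. We measure the size of $\lambda$ by
\[
E_\lambda=\sum_k\Big[\frac N2\log\Big(1+\frac{2a_k}N\Big)+b_k\Big(1-\frac{b_k}N\Big)\Big]\ \ge\ \frac12\min(|\lambda|,N).
\]
Divide each numerator and denominator in the last product of \eqref{prod} by $z^2+N^2/4$. Apply $1-x\le e^{-x}$ to the numerators and the weighted AM--GM inequality to the denominators. This gives
\begin{equation}\label{energy}
\phi_\lambda(z)\le\exp\Big(-\frac{NE_\lambda}{z^2+N^2/4}\Big).
\end{equation}

To an angle $\theta\in(0,\pi]$ we attach
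\begin{equation}\label{par}
\sigma=\sin\frac\theta2,\qquad z=\frac N2\cot\frac\theta2,\qquad R=\sqrt{z^2+N^2/4}=\frac N{2\sigma}.
\end{equation}
The case $\lambda=0$ of Lemma~\ref{laplace} and the reflection formula for $\Gamma$ give the identity of entire functions
\begin{equation}\label{B}
B(w):=\int_0^{2\pi}e^{-w\vartheta}\sin^{N-2}(\vartheta/2)\,d\vartheta=\frac{2\pi c_Ne^{-\pi w}}{\Gamma(N/2+iw)\Gamma(N/2-iw)}.
\end{equation}
If $\theta'$ has law $\xi_z$, then $\E e^{i\theta'}=B(z-i)/B(z)$. Since $e^{i\theta}=(iz-N/2)/(iz+N/2)$, we obtain
\begin{equation}\label{mom}
\E e^{i\theta'}=e^{i\theta}+\frac1{N/2+iz},\qquad \E|e^{i\theta'}-e^{i\theta}|^2=\frac{N}{R^2}=\frac{4\sigma^2}N.
\end{equation}
So $\xi_z$ is close to $\delta_\theta$. Restricting to $SO(3)$, as in \cite{Jiang}, turns this into a comparison of all eigenvalues.

\begin{lemma}\label{compare}
With the notation \eqref{par}, for all $\lambda$ and $\theta\in(0,\pi]$,
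\[
|r_\lambda(\theta)-\phi_\lambda(z)|\le CN^{-1/2}(1-\phi_\lambda(z)).
\]
\end{lemma}
\begin{proof}
By restriction, $r_\lambda$ is a convex combination of the functions
\[
\Lambda_j(\theta)=\frac1{2j+1}\sum_{|k|\le j}\cos k\theta=\frac{\sin((j+1/2)\theta)}{(2j+1)\sin(\theta/2)},\qquad 0\le j\le\lambda_1.
\]
On $(0,\pi]$ these two expressions give $1-\Lambda_j(\theta)\asymp\min(1,j^2\theta^2)$ and $|\Lambda_j'(\theta)|\le C\min(j^2\theta,1/\theta)$. Hence, for $\theta'\in[0,\pi]$ and $x=|\theta'-\theta|/\theta$,
\[
|\Lambda_j(\theta')-\Lambda_j(\theta)|\le C(x+x^2)(1-\Lambda_j(\theta)).
\]
Here we use the derivative bound if $x\le1/2$ and the first estimate otherwise. If $\theta'$ has the folded law $\xi_z$, then $\E x^2\le C/N$ by \eqref{mom}. Averaging over $\theta'$ and $j$ gives $|\phi_\lambda(z)-r_\lambda(\theta)|\le CN^{-1/2}(1-r_\lambda(\theta))$, which implies the claim.
\end{proof}

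For small eigenvalues we also need a contour integral near the saddle point, as in \cite{HJ}. The resulting bounds are uniform over all angles.

\begin{lemma}\label{char}
There is $\gamma>0$ such that, for all $\lambda$ and $\theta\in(0,\pi]$:
\begin{enumerate}[(i)]
\item $|r_\lambda(\theta)|\le\exp(-(1-CN^{-1/2})NE_\lambda/R^2)$ if $E_\lambda\le N$;
\item $|r_\lambda(\theta)|\le\exp(-0.9\,NE_\lambda/R^2)$ if $E_\lambda\le\gamma N^2$;
\item $|r_\lambda(\theta)|\le\phi_\lambda(2R)^\gamma\le\exp(-\gamma NE_\lambda/(5R^2))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{compare} shows that, for any $x\in(0,1]$ with $x\ge\phi_\lambda(z)$,
\begin{equation}\label{soft}
|r_\lambda(\theta)|\le x+CN^{-1/2}(1-x)\le x^{1-CN^{-1/2}/x}.
\end{equation}
Taking $x=\exp(-NE_\lambda/R^2)\ge e^{-4}$ proves (i).

Laplace inversion on any line $w=\zeta+iy$ with $\zeta>0$ gives $r_\lambda(\theta)=\int_{\mathbb R}\phi_\lambda(w)\Psi(w)\,dy$, where by \eqref{B}
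\begin{gather*}
\Psi(w)=\frac{c_Ne^{\theta w}w^{1-\epsilon}}{2\pi\sigma^{N-2}\prod_j(w^2+\rho_j^2)}=\frac{c_N\sigma^{2-N}e^{-g(w)}}{1-(-1)^Ne^{-2\pi w}},\\
g(w)=(\pi-\theta)w+\log\Gamma(N/2+iw)+\log\Gamma(N/2-iw).
\end{gather*}
We first take $\zeta=z+1$ and split the line at $|y|=R/10$.

\emph{The central part.} We have $N/2+iz=Re^{i(\pi-\theta)/2}$. Stirling's formula gives $c_N\sigma^{2-N}e^{-g(z)}\asymp\sqrt N/R$ and $g'(z)=O(1/R)$. On the disc $|w-z|\le R/4$ it gives
\[
-g''(w)=\frac N{(N/2+iw)(N/2-iw)}+O(R^{-2}).
\]
The denominator is $R^2(1+u_1)(1+u_2)$ with $|u_1|,|u_2|\le1/4$. So $-\re g''\asymp N/R^2$ on the disc, and
\begin{equation}\label{gauss}
|\Psi(\zeta+iy)|\le C\frac{\sqrt N}Re^{-cNy^2/R^2}\qquad(|y|\le R/10).
\end{equation}

We claim that $|\phi_\lambda(\zeta+iy)|\le\phi_\lambda(\sqrt{\zeta^2+7y^2})$ in the same range. With $v_x=(\zeta^2+7y^2+x^2)^{-1}$,
\[
|w^2+x^2|^2v_x^2=1-16y^2v_x+(64y^4+4\zeta^2y^2)v_x^2.
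\]
By the last product in \eqref{prod}, it suffices that this expression be no larger at $x=b$ than at $x=a$ whenever $0\le b<N/2\le a$. That follows from
\[
(8y^2+\zeta^2/2)(v_a+v_b)\le2.
\]
If $\zeta^2\ge2y^2$, each of the two terms on the left is at most $1$. Otherwise $a^2\ge N^2/4\ge R^2-\zeta^2\ge3y^2$, and the left side is at most $8/10+8/7<2$. This proves the claim. The central part therefore contributes at most $C\phi_\lambda(z')$, where $z'^2=\zeta^2+0.07R^2$.

\emph{The outer part.} Let $\delta_1\ge\dots\ge\delta_{2n}$ be the distances from $y$ to the points $\pm\ell_j$, so that $\prod_j|w^2+\ell_j^2|^2=\prod_k(\zeta^2+\delta_k^2)$. An interval of radius $\delta$ contains at most $2\delta+2$ of these points. Hence
\[
\delta_k\ge n-(k+1)/2\ge\rho_{\lceil k/2\rceil+1}\qquad(k\le2n-2).
\]
For $k\le k_0:=\lfloor N/40\rfloor$ and $|y|\ge R/10$ we have the better bound $\delta_k\ge\rho_k+|y|\ge(N+|y|)/2$. Each of the last two factors is at least $\zeta^2\ge(\zeta^2+\rho_1^2)/N^2$. Since $\zeta^2+N^2/4\le2R^2$, these bounds give
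\[
\prod_j|w^2+\ell_j^2|\ge N^{-2}\Big(1+\frac{y^2}{8R^2}\Big)^{k_0/2}\prod_j(\zeta^2+\rho_j^2).
\]
So $|\phi_\lambda(w)\Psi(w)|\le\Psi(\zeta)N^2(1+N|y|/R)(1+y^2/(8R^2))^{-k_0/2}$. By \eqref{gauss} at $y=0$, the outer part contributes at most $e^{-cN}$.

Put $x=\phi_\lambda(z')\ge\phi_\lambda(z)$. We have shown that $|r_\lambda(\theta)|\le Cx+e^{-cN}$. Using this for $x\le N^{-1/4}$ and \eqref{soft} otherwise, we get
\begin{equation}\label{max}
|r_\lambda(\theta)|\le\max\big(\phi_\lambda(z')^{0.99},\,e^{-cN}\big).
\end{equation}
Since $z'^2+N^2/4\le1.08R^2$ and $N/R^2\le4/N$, (ii) follows from \eqref{energy} when $\gamma$ is small.

For (iii), move the line to $\zeta=2R=N/\sigma$. There $\theta\zeta\le\pi N$ and
\[
|w^2+\ell^2|\ge\zeta\big(\zeta^2+(\ell+|y|)^2\big)^{1/2}\ge\zeta^2(1+\ell^2/\zeta^2)^{1/4}(1+y^2/\zeta^2)^{1/4}.
\]
Integration gives
\[
|r_\lambda(\theta)|\le Cc_NN^{2-N}e^{\pi N}\prod_j(1+\ell_j^2/\zeta^2)^{-1/4}\le e^{\pi N}\phi_\lambda(2R)^{1/4}.
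\]
This proves the first inequality in (iii) when $\phi_\lambda(2R)\le e^{-8\pi N}$. Otherwise it follows from \eqref{max}, because $z'\le2R$. The second inequality follows from \eqref{energy}.
\end{proof}

We need two estimates for sums of dimensions. The first will handle typical angles, and the second very small ones.

\begin{lemma}\label{W}
There is $\tau_0$ such that, for all $\tau\ge\tau_0$,
\[
W(\tau):=\sum_\lambda d_\lambda^2e^{-\tau E_\lambda}\le\exp\big(C(1+N^2e^{-\tau})\big).
\]
\end{lemma}
\begin{proof}
The dimension $d_\lambda$ is at most that of the $GL(N)$ module with the same label. By Giambelli's formula \cite[I.3]{Mac}, the latter equals
\[
\det\Big[\frac1{a_i+b_j}\Big]\prod_k\binom{N+a_k}{a_k}\,b_k\binom N{b_k}.
\]
The Cauchy determinant is at most $1$, because $(a_i-a_j)(b_i-b_j)\le(a_i+b_j)(a_j+b_i)$. The $a_k$ are distinct and so are the $b_k$. Hence $W(\tau)\le2\prod_{k\ge0}(1+A_k)\prod_{k=1}^n(1+B_k)$, where
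\[
A_k=\binom{N+k}k^2(1+2k/N)^{-\tau N/2},\qquad B_k=k^2\binom Nk^2e^{-\tau k(1-k/N)}.
\]
For $k\le N/\tau$, both are at most $x^k/k!^2$ with $x=4eN^2e^{-\tau}$. This is always at most $e^{2\sqrt x}$, and it is at most $4^{-k}$ once $k\ge2e\sqrt x$. These $k$ therefore contribute at most $C(1+x)$ to the logarithm of the product.

For $u=k/N>1/\tau$ and $\tau_0$ large, we have $B_k\le((2e\tau)^2e^{-\tau/2})^k\le2^{-k}$ and
\[
\frac1N\log\binom{N+k}k\le\log(1+u)+u\log(1+1/u)\le\frac\tau8\log(1+2u).
\]
Thus $A_k\le(1+2k/N)^{-\tau N/4}$, and these bounds sum to at most $1$ over $k\ge1$.
\end{proof}

\begin{lemma}\label{small}
For $K\ge N/\gamma$ and $\theta\in(0,\pi]$,
\[
\sum_\lambda d_\lambda^2|r_\lambda(\theta)|^K\le e^{CN^2}\max\Big(1,\frac{\sqrt{N/K}}\theta\Big)^D.
\]
\end{lemma}
\begin{proof}
Put $\zeta=2R$, $q=\min(\gamma K,\zeta^2/N)\ge N$ and $L=\zeta\sqrt{N/q}\ge N$. By Lemma~\ref{char}(iii) and Bernoulli's inequality,
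\[
|r_\lambda(\theta)|^K\le\phi_\lambda(\zeta)^q\le e^{N^2}\prod_j(1+\ell_j^2/\zeta^2)^{-q}\le e^{N^2}\prod_j(1+\ell_j^2/L^2)^{-N}.
\]
The polynomial $V^2$ has degree $D-n$. From $\rho_i\pm\rho_j\ge j-i$ and $k!\ge N^ke^{-N}$ we get $V(\rho)^2\ge e^{-CN^2}N^{D-n}$. Also $|\ell_i^2-\ell_j^2|\le L^2(1+\ell_i^2/L^2)(1+\ell_j^2/L^2)$ and $\ell_j\le L(1+\ell_j^2/L^2)$. So \eqref{dim} gives
\[
d_\lambda^2\le e^{CN^2}(L/N)^{D-n}\prod_j(1+\ell_j^2/L^2)^{N-1}.
\]
Multiply the two bounds and sum over each $\ell_j$ separately, using $\sum_\ell(1+\ell^2/L^2)^{-1}\le2L$. The total is at most $e^{CN^2}(L/N)^D$, and $L/N=\max(1,\sqrt{N/(\gamma K)}/\sigma)$.
\end{proof}

\section{Bounds on the density for given angles}\label{s:given}

In this section we condition on the angles $\bt=(\theta_1,\dots,\theta_t)\in[0,\pi]^t$ and put
\[
\tau=\frac4N\sum_{i=1}^t\sin^2\frac{\theta_i}2,\qquad r_\lambda(\bt)=\prod_{i=1}^tr_\lambda(\theta_i),\qquad Z(\bt)=\sum_\lambda d_\lambda^2|r_\lambda(\bt)|.
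\]
Zero angles have no effect and may be discarded. If $Z(\bt)<\infty$, Fourier inversion shows that $X_t$ has the continuous conditional density $f_\bt=\sum_\lambda d_\lambda r_\lambda(\bt)\chi_\lambda$, with $\|f_\bt\|_\infty\le Z(\bt)$. We write $\He_k$ for the monic Hermite polynomials of the standard normal law.

\begin{lemma}\label{given}
The following hold uniformly in $t$ and $\bt$.
\begin{enumerate}[(a)]
\item If $\tau\ge\frac32\log N$, then $\|f_\bt\|_\infty\le e^{C\sqrt N}$.
\item If $\tau\ge3\log N$, then $\|f_\bt-1-Nr_{(1)}(\bt)\Tr\|_\infty\le CN^4e^{-1.8\tau}$.
\item If $\tau=2\log N+s+o(1)$ with $s$ fixed, then $\|f_\bt-\exp(e^{-s}\Tr/N)\|_\infty\to0$.
\item If $\tau=\log N+s+o(1)$ with $s$ fixed, then
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\Big\|f_\bt-\sum_{k\le M}\frac{e^{-ks}}{k!}\He_k(\Tr)\Big\|_2=0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\tau\ge\frac32\log N$. Since $\tau$ is the sum of $N/R^2$ over the steps, Lemmas~\ref{char} and~\ref{W} bound $Z(\bt)$ in three regimes.
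\begin{itemize}
\item Regime 1: $E_\lambda\le N$. Here $|r_\lambda(\bt)|\le e^{-\tau'E_\lambda}$, where $\tau'=(1-CN^{-1/2})\tau$.
\item Regime 2: $N<E_\lambda\le\gamma N^2$. These terms total at most $e^{-0.2\tau N}W(0.7\tau)\le e^{-0.2\tau N+CN}$.
\item Regime 3: $E_\lambda>\gamma N^2$. These terms total at most $e^{-\gamma^2\tau N^2/10}W(\gamma\tau/10)\le e^{-c\tau N^2}$.
\end{itemize}
Consequently, for every $M\ge0$,
\begin{equation}\label{tail}
\sum_{|\lambda|\ge M}d_\lambda^2|r_\lambda(\bt)|\le\sum_{|\lambda|\ge M}d_\lambda^2e^{-\tau'E_\lambda}+e^{-\tau N/10}.
\end{equation}
The case $M=0$ gives (a). If $|\lambda|\ge2$, then $E_\lambda\ge1.9$. So for $M=2$ and $\tau\ge3\log N$, the sum on the right is at most $e^{-1.9(\tau'-2\log N)}W(2\log N)$. This gives (b).

In case (c), for fixed $M$, \eqref{tail} is at most $e^{-M/2}W(\tau'-1)+o(1)=O_s(e^{-M/2})+o(1)$. In case (d), apply this bound to the sequence in which every angle occurs twice. By Plancherel's theorem the conditional law has an $L^2$ density, and the same quantity bounds the squared norm of its tail. As in Teyssier's method \cite{Tey}, it remains to evaluate finitely many terms.

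Fix $\lambda$ with $|\lambda|=k$, and let $\st(\lambda)$ be its number of standard tableaux. Then $d_\lambda\sim\st(\lambda)N^k/k!$. By \eqref{prod} and Lemma~\ref{compare}, $-\log r_\lambda(\theta)=(1+O_k(N^{-1/2}))\,4k\sigma^2/N$ uniformly in $\theta$. The terms with $|\lambda|=k$ therefore sum to
\[
\frac{(Ne^{-\tau})^k}{k!}\sum_{|\lambda|=k}(1+o(1))\st(\lambda)\chi_\lambda .
\]
For $|\lambda|<n-1$, the product $\Tr\cdot\chi_\lambda$ is the sum of the characters obtained by adding or removing one box. Hence $J_k=\sum_{|\lambda|=k}\st(\lambda)\chi_\lambda$ satisfies $\Tr\cdot J_k=J_{k+1}+kJ_{k-1}$, so $J_k=\He_k(\Tr)$. Since $\|\chi_\lambda\|_2=1$, this proves (d). In case (c), the bound $|\chi_\lambda|\le N^k$ shows that the displayed sum is $(e^{-s}\Tr/N)^k/k!+o(1)$ uniformly on the group. This proves (c).
\end{proof}

When the angles are drawn from $\xi$, we have $\E\tau=t/T$. Call $\bt$ \emph{typical} if $|\tau-t/T|\le N^{-1/8}$. For $t=O(N\log N)$, Hoeffding's inequality gives
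\begin{equation}\label{hoeff}
\mathbb P(\bt\text{ is not typical})\le\exp(-N^{2/3}).
\end{equation}
This remains true conditionally on any one angle, since one angle changes $\tau$ by at most $4/N$.

\section{The mixing times in $L^p$ and in entropy}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
We begin with the lower bound, for fixed $N$ and $t$. Let $A_\delta$ be the ball of radius $\delta$ about $\id$ in operator norm. As $\delta\to0$ we have $U(A_\delta)=O(\delta^D)$. If all angles are at most $\delta/t$, then $X_t\in A_\delta$, so $\mu_t(A_\delta)\ge c^t(\delta/t)^{\alpha t}$. On the other hand, if $f_t\in L^p$, then
\[
\mu_t(A_\delta)\le\|f_t1_{A_\delta}\|_p\,U(A_\delta)^{1-1/p}.
\]
The right side is $O(\delta^{\alpha t_p})$, and it is $o(\delta^{\alpha t_p})$ if $p<\infty$. This forces $t\ge t_p$, with strict inequality if $p<\infty$.

Now let $\xi$ be uniform, $p=\infty$ and $t=D$. The mean of $\Lambda_j$ is $1/(2j+1)$, so $\bar r_\lambda:=\int r_\lambda\,d\xi\ge1/(2\lambda_1+1)$. Suppose $f_D$ were bounded. Convolve it with the heat kernel, evaluate at $\id$, and let the heat time tend to $0$. Monotone convergence gives $\sum_\lambda d_\lambda^2\bar r_\lambda^D<\infty$. But for large $L$, consider the labels with
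\[
(2n-2j+1)L\le\ell_j\le(2n-2j+2)L\qquad(1\le j\le n).
\]
Up to constants depending on $N$, there are $L^n$ of them, and each has $d_\lambda^2\asymp L^{D-n}$ and $\bar r_\lambda\gtrsim1/L$. Their contribution does not tend to $0$ as $L\to\infty$, a contradiction.

For the upper bound let $t\ge t_p+e^{-N^2}$, so that $t\ge cN^2$. Since $r_{(1)}(\theta)=1-4\sigma^2/N$, we have $\E r_{(1)}(\bt)=(1-1/T)^t$. Minkowski's inequality gives
\begin{equation}\label{mink}
\|f_t-1-N(1-1/T)^t\Tr\|_p\le\E\|f_\bt-1-Nr_{(1)}(\bt)\Tr\|_p .
\end{equation}
The densities exist by Lemma~\ref{small} and H\"older's inequality. Generate the angles by applying the quantile function of $\xi$ to independent uniform variables on $[0,1]$. Relabel these so that $u_1\ge\dots\ge u_t$, which does not change $f_\bt$. Then $u_i\le C\theta_i^\alpha$. Put $K=\lfloor t/2\rfloor$ and $\eta=N^{-\alpha/4}$.

If $u_K>\eta$, then $K$ angles exceed $cN^{-1/4}$, so $\tau\ge c\sqrt N$. By Lemma~\ref{given}(b), this event contributes to \eqref{mink} at most
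\[
CN^4\,\E e^{-1.8\tau}=CN^4\big(1-1.8/T+O(N^{-2})\big)^t=o\big((1-1/T)^t\big).
\]

The event $u_K\le\eta$ has probability at most $2^t\eta^{t/2}$. On it we use $\|f_\bt\|_p\le Z(\bt)^{1-1/p}$, and we keep only the $K$ largest angles in $Z(\bt)$. We have $(\sqrt{N/K}/\theta_i)^\alpha\le CN^{-\alpha/2}/u_i\le\eta/u_i$. So H\"older's inequality and Lemma~\ref{small} give
\[
\|f_\bt\|_p\le e^{CN^2}\prod_{i\le K}\max(1,\eta/u_i)^{t_p/K}.
\]
Condition on the number $j<K$ of the $u_i$ that exceed $\eta$. The variables $\log(\eta/u_i)$, $i>j$, are then the order statistics of $t-j$ standard exponentials. They have the joint law of the sums $\sum_{k=j}^{i-1}e_k/(t-k)$, with independent standard exponentials $e_k$. The conditional mean of the product above is thus
\[
\prod_{k=j}^{K-1}\Big(1-\frac{t_p(K-k)}{K(t-k)}\Big)^{-1}\le\frac t{t-t_p}\prod_{k=1}^{K-1}\frac tk\le te^{N^2+t}.
\]
Here we used
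\[
\frac{t_p(K-k)}{K(t-k)}\le\frac{1-2k/t}{1-k/t}\le1-\frac kt.
\]
So this event contributes at most $e^{Ct}N^{-\alpha t/8}\le e^{-t}$ to \eqref{mink}.

Hence \eqref{mink} is $o((1-1/T)^t)$. Under $U$ the trace converges in law to a standard normal variable \cite{DS}, so $\|\Tr\|_p\ge c$. The asymptotic formula follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(3)]
Put $b=e^{-s}$, let $Y$ be standard normal, and let $Y_b=e^{bY-b^2/2}=\sum_kb^k\He_k(Y)/k!$. Note that $\E Y_b\log Y_b=b^2/2$. By Lemma~\ref{small} and H\"older's inequality, $f_\bt$ exists almost surely, and
\begin{equation}\label{logsup}
\log\|f_\bt\|_\infty\le CN^2+\frac Dt\sum_i|\log\theta_i|.
\end{equation}
Along any sequence of typical $\bt$, Lemma~\ref{given}(d) and the normal limit of the trace show that $f_\bt$ is bounded in $L^2(U)$ and converges in law to $Y_b$. Thus $\int f_\bt\log f_\bt\,dU\to b^2/2$ uniformly over typical $\bt$. By \eqref{logsup}, the moment hypothesis and the conditional form of \eqref{hoeff}, the other $\bt$ contribute $o(1)$ to $\E\int f_\bt\log f_\bt\,dU$. Convexity now gives $\limsup H(t)\le b^2/2$.

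Averaging over $\bt$ shows that the approximation in Lemma~\ref{given}(d) holds for $f_t$ in $L^1(U)$. So $f_t$ also converges in law to $Y_b$, and Fatou's lemma gives $\liminf H(t)\ge b^2/2$.
\end{proof}

\section{The mixing time in separation}

Now let $t=\lfloor T(2\log N+s)\rfloor$. By Lemma~\ref{given}(c) and \eqref{hoeff}, the typical angles alone give $\mu_t\ge(\exp(-e^{-s})-o(1))U$. This is the upper bound in Theorem~\ref{main}(2).

For the lower bound we must show that $\mu_t$ gives too little mass to matrices with trace of order $-N$. These have Haar measure at most $e^{-cN^2}$, whereas atypical angles can have probability $e^{-O(N\log N)}$. So atypical angles cannot simply be discarded. We control them by monotonicity.

Call a function on $SO(N)$ \emph{increasing} if it is a continuous, coordinatewise nondecreasing function of the ordered eigenangles $0\le x_1\le\dots\le x_n\le\pi$. A function $J\ge0$ on a product of intervals is $\mathrm{MTP}_2$ if $J(u)J(v)\le J(u\wedge v)J(u\vee v)$. We use two facts from \cite{KR}. First, integrating out variables against a product measure preserves this property. Second, if $J(x,y)$ is $\mathrm{MTP}_2$, then the probability measures proportional to $J(x,y)\,dy$ increase stochastically with $x$.

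\begin{lemma}\label{mono}
Let $X'$ be a product of independent steps with angle laws $\xi_{z_1},\dots,\xi_{z_t}$, where the $z_i\ge0$ are arbitrary. Then $\E\psi(X')\le U(\psi)$ for every increasing $\psi$.
\end{lemma}
\begin{proof}
By continuity we may assume that all $z_i>0$. It suffices to show that the transition operator $P_z$ of the $\xi_z$ walk preserves increasing functions. For then $P_{z_1}\cdots P_{z_t}\psi$ is smallest at $\id$, and its mean is $U(\psi)$.

Let $G$ be the Green's function of $z^2-d^2/dx^2$ on $[0,\pi]$ with a Neumann condition at $\pi$. At $0$ we impose a Dirichlet condition for odd $N$ and a Neumann condition for even $N$. Then $\int_0^\pi G(x,y)\omega(\ell_jy)\,dy=\omega(\ell_jx)/(z^2+\ell_j^2)$. For $x,y$ in the open chamber $0<x_1<\dots<x_n<\pi$, put
\[
J(x,y)=\det[G(x_i,y_j)]\,\Delta(y),
\]
and put $J=0$ elsewhere. The continuous Cauchy--Binet formula and \eqref{weyl} give
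\[
\int J(x,y)\Phi_\lambda(y)\,dy=\frac{\Delta(x)\Phi_\lambda(x)}{\prod_j(z^2+\ell_j^2)}.
\]
After normalization by its total mass, $J$ therefore acts on $\Phi_\lambda$ with eigenvalue $\phi_\lambda(z)$. By \eqref{prod}, so does $P_z$. The $\Phi_\lambda$ span the symmetric polynomials in the $\cos x_k$, which are uniformly dense. Hence the law of the eigenangles after one step from $x$ is proportional to $J(x,y)\,dy$.

Explicitly, $G(x,y)$ is a positive multiple of $u(x\wedge y)v(x\vee y)$. Here $v(x)=\cosh(z(\pi-x))$, and $u(x)$ is $\sinh zx$ for odd $N$ and $\cosh zx$ for even $N$. Since $u/v$ is nonnegative and increasing, $G(x,y)=v(x)v(y)\nu([0,x\wedge y])$ for a positive measure $\nu$. A second use of Cauchy--Binet gives
\[
J(x,y)=\Delta(y)\prod_iv(x_i)v(y_i)\int1_{\{q\prec x\}}1_{\{q\prec y\}}\,\nu^{\otimes n}(dq),
\]
where $q\prec x$ means $q_1\le x_1<q_2\le x_2<\dots<q_n\le x_n$. These inequalities define a sublattice of triples $(x,q,y)$. Each factor $(\cos y_j-\cos y_k)_+$ of $\Delta(y)$ is $\mathrm{MTP}_2$, as is every function of one variable. So $J$ is $\mathrm{MTP}_2$. Therefore $P_z\psi$ is nondecreasing on the open chamber, and by continuity on its closure.
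\end{proof}

For $\beta>0$ we use the increasing function $\psi=e^{-\beta N\Tr}$. Put
\[
Q_\beta=\frac{\psi\,U}{U(\psi)},\qquad F(\bt)=\frac{\E[\psi(X_t)\mid\bt]}{U(\psi)}.
\]
The definition of separation gives
\begin{equation}\label{sepF}
1-\sep(t)\le\E F(\bt).
\end{equation}

\begin{lemma}\label{slow}
Let $\mathcal A$ be the event $\tau<\frac32\log N$. Then $\E[F(\bt);\mathcal A]\to0$ for each sufficiently small fixed $\beta>0$. If $\xi$ is a point mass or has a continuous density, this holds for every fixed $\beta>0$.
\end{lemma}
\begin{proof}
On $\mathcal A$ we have $\sum_i\sin^2(\theta_i/2)\le0.8mt$. So $\mathbb P(\mathcal A)\le e^{-0.08m^2t}$ by Hoeffding's inequality, and $\mathbb P(\mathcal A)=0$ for a point mass.

Fix the angles and the planes. Form $X'$ by keeping the planes and replacing each nonzero $\theta_i$ by an independent angle of law $\xi_{z_i}$, with $z_i$ as in \eqref{par}. By \eqref{mom}, the mean of the new $i$th step differs from $S_i$ by a matrix of rank at most two and norm at most $2/N$. These means are contractions. Telescoping shows that the conditional mean of $\Tr X'$ is within $4t/N$ of $\Tr X_t$. By Jensen's inequality, the conditional mean of $\psi(X')$ is at least $e^{-4\beta t}\psi(X_t)$. Averaging over the planes and using Lemma~\ref{mono}, we get
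\[
F(\bt)\le e^{4\beta t}\quad\text{for every }\bt.
\]
This proves the first claim for $\beta<0.02m^2$.

Now suppose that $\xi$ has a continuous density $h$. For small $v>0$, the function $h_1(\theta)=e^{v(0.8m-\sin^2(\theta/2))}h(\theta)$ has integral less than $1$. Choose $\delta>0$ so that $h_2=h_1+\delta$ still has integral less than $1$. We claim that, for large $N$,
\begin{equation}\label{dom}
h_1(\theta)\,d\theta\le\int_0^\pi\xi_{\rho_1\cot(\vartheta/2)}(d\theta)\,h_2(\vartheta)\,d\vartheta,
\end{equation}
where the measures $\xi_z$ are folded onto $[0,\pi]$. Given this, Lemma~\ref{mono} yields
\[
\E[F(\bt);\mathcal A]\le\int F(\bt)\prod_ih_1(\theta_i)\,d\theta_i\le\Big(\int_0^\pi h_2\Big)^t\to0.
\]

To prove \eqref{dom}, substitute $y=\rho_1\cot(\vartheta/2)$. Use \eqref{B} and $|\Gamma(N/2+iy)|^2=(y^2+\rho_1^2)|\Gamma(\rho_1+iy)|^2$. The density of the right side at $\theta\in(0,\pi)$ is then
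\[
\frac{\rho_1\sigma^{N-2}}{\pi c_N}\int_{\mathbb R}h_2\big(2\operatorname{arccot}(|y|/\rho_1)\big)\,e^{(\pi-\theta)y}|\Gamma(\rho_1+iy)|^2\,dy.
\]
The classical Meixner--Pollaczek integral is
\[
\int_{\mathbb R}e^{uy}|\Gamma(a+iy)|^2\,dy=\frac{2\pi\Gamma(2a)}{(2\cos(u/2))^{2a}}\qquad(a>0,\ |u|<\pi).
\]
Since $2\rho_1=N-2$, it shows that our density equals $\E h_2(2\operatorname{arccot}|Y|)$ for a random variable $Y$. Differentiating in $u$ shows that $Y$ has mean $\cot(\theta/2)$ and variance $1/((N-2)\sigma^2)$. Hence
\[
\E\big|\sigma(|Y|+i)-e^{i\theta/2}\big|^2\le\frac1{N-2}.
\]
So $2\operatorname{arccot}|Y|\to\theta$ in probability, uniformly in $\theta$. The density therefore tends uniformly to $h_2=h_1+\delta$, which proves \eqref{dom}.
\end{proof}

\begin{lemma}\label{tilt}
For each sufficiently small fixed $\beta>0$, $Q_\beta(\Tr\le-\beta N/5)\to1$. For each $\kappa\in(0,1)$ there is a fixed $\beta$ such that $Q_\beta(\Tr\le-\kappa N)\to1$.
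\end{lemma}
\begin{proof}
We have $Q_\beta(\Tr>-\kappa N)\le e^{\beta\kappa N^2}/U(\psi)$, so it suffices to bound $U(\psi)$ from below.

Give $SO(N)$ the bi-invariant metric in which the generators of the coordinate plane rotations are orthonormal. The Laplacian of $\Tr g$ is then $-(N-1)\Tr g$, and $|\nabla\Tr g|^2=N-\Tr(g^2)$. Integration by parts gives
\[
\frac d{d\beta}\log U(\psi)=-NQ_\beta(\Tr)=\frac{\beta N^2}{N-1}\,Q_\beta\big(N-\Tr(g^2)\big).
\]
A function that is $L$-Lipschitz in Hilbert--Schmidt norm exceeds its Haar mean by $u$ with probability at most $e^{-cNu^2/L^2}$ \cite[Chapter 5]{Meckes}. The function $\Tr(g^2)$ has mean $1$ and is $2\sqrt N$-Lipschitz, so $U(\Tr(g^2)>N/4)\le e^{-cN^2}$. Also $Q_\beta\le e^{\beta N^2}U$, because $U(\psi)\ge1$. Thus $Q_\beta(\Tr(g^2))\le N/2$ uniformly for $\beta$ below an absolute constant. Integrating gives $\log U(\psi)\ge\beta^2N^2/4$, which proves the first claim.

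For the second, let $\delta=(1-\kappa)/2$. By the volumetric covering bound, a ball of radius $\delta$ in operator norm has Haar measure at least $(\delta/3)^{N^2}$. Center it at a matrix of trace at most $2-N$. This gives $U(\psi)\ge(\delta/3)^{N^2}e^{\beta N((1-\delta)N-2)}$, which suffices when $\beta\delta>\log(3/\delta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}(2)]
Choose $\beta$ and $\kappa$, independent of $s$, such that $\E[F(\bt);\mathcal A]\to0$ and $Q_\beta(\Tr\le-\kappa N)\to1$. By Lemmas~\ref{slow} and~\ref{tilt}, this is always possible for some $\kappa>0$. For a point mass or a continuous density, it is possible for every $\kappa<1$.

Outside $\mathcal A$ we have $F(\bt)=\int f_\bt\,dQ_\beta$. For typical $\bt$, Lemma~\ref{given}(c) gives $F(\bt)\le\exp(-\kappa e^{-s})+o(1)$. By Lemma~\ref{given}(a) and \eqref{hoeff}, the atypical $\bt$ outside $\mathcal A$ contribute at most $\exp(C\sqrt N-N^{2/3})$ to $\E F(\bt)$. Hence \eqref{sepF} gives
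\[
1-\sep(t)\le\exp(-\kappa e^{-s})+o(1).
\]
In the two special cases, let $\kappa\uparrow1$.
\end{proof}

\section{Acknowledgement}
Conditioning on the angles and splitting the representations into regimes follow \cite{Jiang,HJ}. Angle densities that are powers of $\sin(\theta/2)$ were studied on the unitary group by Porod and Rosenthal \cite{PR}. The link between product-form eigenvalues and total positivity has a unitary analogue in the cyclic P\'olya ensembles of \cite{KLZF}. The reduction of dimension bounds to hooks, used in Lemma~\ref{W}, also appears in \cite{AGKL}.

\end{document}
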